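# Algebraically Free Activations for Universal Graph Random Neural Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a linear model built on Graph Random Neural Features (GRNF) of bounded tensor order is a universal approximator. For every non-polynomial activation, features of order $k$ separate graphs whose $k$-node motif frequencies differ. Whether their linear combinations approximate every continuous function of those frequencies, uniformly in the graph size, depends on the activation. Order $k$ suffices for all $k$ if and only if the values of the activation at the vertices of a cube satisfy no polynomial identity. Softplus, GELU, arctan and erf pass this test, while sigmoid, tanh, ReLU and SiLU fail it. For every non-polynomial, piecewise analytic activation that fails, the least sufficient order is $(1/4+o(1))\,k^2/\log_2 k$. The lower bound holds for every distribution of the weights. With real-valued attributes, no bounded order suffices for any activation.

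## 1. Introduction

Untrained networks are a cheap way of turning structured data into vectors, after which only a linear model has to be fitted (Rahimi & Recht, 2008). Zambon, Alippi and Livi (2020) brought this idea to graphs. Their features are invariant networks with one hidden tensor and a scalar output, and the parameters are drawn from a distribution $P$. They show that the induced distance $d_P$ is a metric, and the induced kernel $\kappa_P$ is complete, when $P$ has full support over all tensor orders.

Completeness concerns pairs of graphs. A kernel machine needs more, since its target must lie close to the linear span of the features. Dually, a kernel two-sample test needs the mean embedding to distinguish distributions of graphs. For ordinary neurons, every continuous non-polynomial activation gives a dense span (Leshno et al., 1993). The choice among such activations is also immaterial in the theory of invariant networks of unbounded width (Pacini et al., 2024; 2025a; 2025b).

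GRNF falls outside these results. Each feature merges a fixed number of pooled neurons into one scalar before applying its outer nonlinearity, and sampling more features does not widen this bottleneck. This raises a question: *features of order $k$ measure the frequencies of $k$-node motifs, but which order does a linear model need to approximate every function of those frequencies?*

Here, we answer it with three theorems, summarized in Table 1.

- Theorem 1 gives a necessary and sufficient condition on a continuous activation for order $k$ to suffice for all $k$. We call the activations that meet it *free*.
- Theorem 2 shows that all other non-polynomial, piecewise analytic activations need the same, almost quadratic, order. It also determines the leading constant.
- Theorem 3 shows that with real attributes no order suffices, even for two-node motifs.

The sigmoid used in the theory of Zambon et al. is not free, and neither is the ReLU used in their implementation.

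| Graphs | Inner activation | Least order for $k$-node motifs, $k\ge3$ |
|---|---|---|
| no attributes | softplus, GELU, arctan, erf | $k$ |
| no attributes | sigmoid, tanh, ReLU, ELU, SiLU, Mish | $(1/4+o(1))\,k^2/\log_2 k$ |
| real attributes | any | none |

*Table 1. Tensor order needed by a linear readout.*

Sections 2 and 3 state the problem, and Section 4 introduces free activations. Sections 5 and 6 present Theorems 1 and 2, Section 7 treats attributes, and Section 8 discusses earlier work. Complete proofs are in Appendix B.

## 2. Notation

Until Section 7, a graph $g$ is simple and undirected, with $n$ nodes and a 0/1 adjacency matrix $A$. For a tuple $\mathbf u=(u_1,\dots,u_k)$ of distinct nodes, let
$$A[\mathbf u]=(A_{u_su_t})_{s<t}\in\{0,1\}^{\binom k2}.$$
The *motif profile* $t_k(g)$ is the probability vector of $A[\mathbf u]$ for a uniformly random $\mathbf u$. It carries the same information as the frequencies of the induced $k$-node subgraphs. We write $\mathrm{Bell}(k)$ for the number of partitions of $\{1,\dots,k\}$.

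For a nonempty $V\subseteq\mathbb R^m$, let $\dim V$ be the largest size of a set of coordinates such that no nonzero polynomial in those coordinates vanishes on $V$. This is the dimension of the Zariski closure of $V$. We use two standard facts (Cox et al., 2015, Ch. 9).

- **(D1)** The restrictions to $V$ of the polynomials of degree at most $D$ form a vector space of dimension $O(D^{\dim V})$.
- **(D2)** A finite union has the largest dimension of its parts, dimensions add under Cartesian products, and a rational map defined on $V$ does not increase dimension.

## 3. Graph neural features and linear readouts

A graph neural feature of order $k$ is a composition $\psi=\rho_i\circ H_k\circ\rho_e\circ F_{2,k}$. Here $F_{2,k}$ is an affine equivariant map into order-$k$ tensors, $H_k$ is an affine invariant map, and $\rho_e,\rho_i$ are activations. As Appendix A explains, on graphs with $n\ge k$ nodes these are exactly the functions
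$$\psi(g;\mathbf w)=\rho_i\Big(c_0+\sum_\gamma c_\gamma\,\mathbb E_{\mathbf u}\,\rho_e\big(b_\gamma+\langle\theta_\gamma,A[\mathbf u]\rangle+\langle\beta_\gamma,B[\mathbf u]\rangle\big)\Big).\tag{1}$$
The sum runs over the partitions $\gamma$ of $\{1,\dots,k\}$, and $\mathbf u$ is a uniform tuple of $|\gamma|$ distinct nodes. The vector $B[\mathbf u]$ lists the row means of $A$ at these nodes, the mean of all entries, and the mean of the diagonal. We call the term indexed by $\gamma$ a *neuron of arity* $|\gamma|$.

We take the coefficients in (1) as the parameters $\mathbf w$. Thus we use averages where Zambon et al. use sums, which for each $n$ is only a reparametrization. Let $\mathcal W_K$ be the set of parameters of order at most $K$. We assume throughout that:

- **(A1)** $\rho_i$ is continuous, bounded, non-decreasing and non-constant;
- **(A2)** $\rho_e$ is continuous and is not a polynomial.

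There are finitely many graphs of each size, so we ask for approximation uniformly in $n$.

**Definition 1 (Universal order).** Order $K$ is *$k$-universal* if, for every continuous $f$ and every $\varepsilon>0$, there are $\mathbf w_1,\dots,\mathbf w_M\in\mathcal W_K$ and $a_1,\dots,a_M\in\mathbb R$ such that
$$\Big|f(t_k(g))-\sum_{m=1}^M a_m\psi(g;\mathbf w_m)\Big|\le\varepsilon\tag{2}$$
for all graphs with at least $\max\{k,K\}$ nodes. The least such order is denoted by $K^*(k)$.

Our main lower bounds establish a strong form of failure.

**Definition 2 (Blind order).** Order $K$ is *$k$-blind* if there are random regular $n$-node graphs $G_n^+$ and $G_n^-$, for infinitely many $n$, such that $t_k(G_n^+)$ and $t_k(G_n^-)$ converge in law to mutually singular distributions, while
$$\sup_{\mathbf w\in\mathcal W_K}\big|\mathbb E\,\psi(G_n^+;\mathbf w)-\mathbb E\,\psi(G_n^-;\mathbf w)\big|=O(1/n).\tag{3}$$

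Because of the supremum, (3) holds equally with sums or averages, and with weights that depend on $n$.

The GRNF distance extends to random graphs by
$$d_P(G,G')^2=\mathbb E_{\mathbf w\sim P}\Big[\big(\mathbb E\,\psi(G;\mathbf w)-\mathbb E\,\psi(G';\mathbf w)\big)^2\Big].$$
This is the squared maximum mean discrepancy of the kernel $\kappa_P$ (Gretton et al., 2012).

**Proposition 1.**

*(a) Let order $K$ be $k$-universal and let $P$ have support $\mathcal W_K$. Almost surely, the parameters in (2) can always be chosen from one infinite i.i.d. sample of $P$. Moreover, for random $n$-node graphs, $d_P(G_n,G_n')\to0$ implies $\mathbb Ef(t_k(G_n))-\mathbb Ef(t_k(G'_n))\to0$ for every continuous $f$.*

*(b) Let order $K$ be $k$-blind. Then $d_P(G_n^+,G_n^-)=O(1/n)$ uniformly over all distributions $P$ on $\mathcal W_K$. For every $\varepsilon>0$ there is also a continuous $f$, with $|f|\le1$, for which any sequence of readouts with $\sum_m|a_m|=o(n)$ has uniform error at least $1-\varepsilon$ for infinitely many $n$. In particular, order $K$ is not $k$-universal.*

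At a blind order, therefore, neither tuning $P$ nor reweighting the features as in Weighted GRNF restores universality.

## 4. Free activation functions

Let $V_d\subseteq\mathbb R^{2^d}$ be the set of value tables of one neuron on the $d$-dimensional cube:
$$V_d=\Big\{\big(\rho_e(b+\langle\theta,\omega\rangle)\big)_{\omega\in\{0,1\}^d}\;:\;b\in\mathbb R,\ \theta\in\mathbb R^d\Big\},\qquad\delta(d)=\dim V_d .$$
Keeping only the neuron of arity $k$ in (1), with $\beta_\gamma=0$, gives the features
$$\rho_i\big(c_0+c\,\langle v,t_k(g)\rangle\big),\qquad v\in V_{\binom k2}.\tag{4}$$

Leshno et al. (1993) proved that, for a continuous non-polynomial $\sigma$, the functions $x\mapsto\sigma(b+\langle\theta,x\rangle)$ span a dense subspace of $C(X)$ for every compact $X\subset\mathbb R^d$. Taking $X=\{0,1\}^d$ shows that $V_d$ spans $\mathbb R^{2^d}$. Hence the features (4) separate distinct profiles for every activation satisfying (A2).

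Separation thus follows from the absence of linear relations on $V_d$. Universality will require the absence of polynomial ones.

**Definition 3 (Free activation).** The activation $\rho_e$ is *free* if, for every $d$, no nonzero polynomial vanishes on $V_d$. Equivalently, $\delta(d)=2^d$ for all $d$.

For example, the sigmoid is not free, since its values on a square satisfy
$$y_{00}\,y_{11}(1-y_{01})(1-y_{10})=y_{01}\,y_{10}(1-y_{00})(1-y_{11}).$$

A single relation lowers the dimension on all large cubes. The effect is strongest when $\rho_e$ is *piecewise analytic*, which in this paper means the following.

- **(A3)** $\mathbb R$ is the union of finitely many intervals of positive length, on each of which $\rho_e$ is a quotient of two functions that are real analytic on $\mathbb R$. The denominator has no zero in that interval.

**Lemma 1.** *Suppose that a nonzero polynomial vanishes on $V_s$, where $s\ge2$. Then $\delta(d)=O(2^{(1-\eta)d})$ with $\eta=2^{1-s}/s$. Under (A3), $\delta(d)=O(d^{s-1})$.*

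Common activations occur on both sides of Definition 3. Below, $\Phi$ is the standard Gaussian distribution function.

**Proposition 2.**

*(a) The softplus $\log(1+e^x)$, $\arctan$, $\operatorname{erf}$ and the GELU $x\Phi(x)$ are free.*

*(b) Let $p$ be a real polynomial. An activation satisfying (A3) is not free if its numerators and denominators are polynomials in $x$ and $e^{p(x)}$. This covers sigmoid, tanh, ReLU, leaky ReLU, ELU, softsign, SiLU, Mish, and the usual tanh approximation of GELU.*

## 5. A criterion for universality

**Theorem 1.** *Assume (A1) and (A2).*

*(a) If $\rho_e$ is free, then $K^*(k)=k$ for every $k\ge3$.*

*(b) If $\rho_e$ is not free, there is $c>1$ such that order $\lfloor ck\rfloor$ is $k$-blind for all large $k$.*

Part (a) rests on the classical theory of ridge functions, applied to (4). Part (b) must handle all features at once, including those that read degrees or motifs with more than $k$ nodes. It follows from a comparison of dimensions.

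**Lemma 2.** *For $k\ge3$, order $K$ is $k$-blind whenever*
$$2+\mathrm{Bell}(K)\Big(1+\delta\big(\tbinom K2\big)\Big)<\frac{2^{\binom{k-2}2}}{k!}.\tag{5}$$

The proof has three steps. First, we build regular graphs whose profiles vary with $N$ independent parameters $x$, where $N$ is at least the right side of (5). On these graphs each feature has the form $\rho_i(Q(x))$ for a polynomial $Q$, and the left side of (5) bounds the dimension of the set of all such $Q$.

Second, when this dimension is below $N$, one linear differential operator annihilates all the functions $e^Q$. Its adjoint produces a signed density that is orthogonal to every feature. Third, the positive and negative parts of this density define $G_n^+$ and $G_n^-$.

## 6. A sharp order for the other activations

A non-free activation can compensate with a higher order, because order $K$ supplies $\mathrm{Bell}(K)$ neurons. Under (A3), simply using these neurons as additional width is asymptotically optimal.

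**Theorem 2.** *Assume (A1)–(A3), and let $\rho_e$ not be free. Then*
$$K^*(k)=\Big(\frac14+o(1)\Big)\frac{k^2}{\log_2k}.$$
*Moreover, for every $\varepsilon>0$ and all large $k$, every order up to $(1/4-\varepsilon)k^2/\log_2k$ is $k$-blind.*

So there are exactly two regimes for piecewise analytic activations. Both occur among smooth sigmoidal functions: $\arctan$ and $\operatorname{erf}$ are in the first, while tanh is in the second.

The gap can also be expressed in terms of width. With $C$ channels in the hidden tensor, each neuron in (1) is replaced by $C$ neurons with separate parameters, and $\mathrm{Bell}(K)$ becomes $C\,\mathrm{Bell}(K)$ in (5). At order $k$, a free activation needs one channel. By the proof of Theorem 2, a non-free activation satisfying (A3) needs $2^{(1/2+o(1))k^2}$ channels, and that many suffice.

## 7. Attributed graphs

Node attributes are stored on the diagonal of $A$. Formula (1) remains valid when $A[\mathbf u]$ includes the diagonal entries, and $A[\mathbf u]$ and $B[\mathbf u]$ include every attribute coordinate. The profile $t_k(g)$ is again the law of $A[\mathbf u]$.

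With categorical labels, the effect of the activation is already visible at order two.

**Proposition 3.** *Consider graphs whose nodes carry one of $q$ one-hot labels.*

*(a) If $\rho_e$ is free, order $k$ with one channel is $k$-universal, for all $k$ and $q$.*

*(b) If $\rho_e$ is the sigmoid, tanh or ReLU, order $2$ with $C$ channels is $2$-blind whenever $q\ge4C+3$.*

The default configuration of Zambon et al. has orders at most two, ReLU and four channels. It is therefore blind from 19 labels on. Replacing ReLU by softplus makes it $2$-universal for any number of labels.

For real attributes, no activation has this effect. Here continuity of $f$ in Definition 1 refers to weak convergence of laws.

**Theorem 3.** *On undirected graphs with node and edge attributes in $[0,1]$, no order is $2$-universal, whatever the activations.*

Order two still separates distinct two-node profiles, by the theorem of Leshno et al. The obstruction is that, on suitable graphs, each feature sees only boundedly many one-dimensional projections of a planar distribution.

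## 8. Related work

Keriven and Peyré (2019) proved universality of invariant networks with one hidden layer, for graphs of bounded size and with unbounded order and width. Zambon et al. (2020) derived the completeness of GRNF from their separation results. To our knowledge, the universality of GRNF at bounded order has not been studied.

The closest results are those of Pacini and coauthors. They show that all non-polynomial activations have the same separation power (2024). They describe the functions approximated by shallow invariant networks through constant-coefficient differential operators, and deduce that separation need not imply universality (2025a). They also prove that a fully connected readout, with unbounded widths, approximates every function compatible with separation (2025b). In each case the answer is the same for all non-polynomial activations. A linear model on GRNF lies between their two architectures, and Theorems 1 and 2 determine how the activation matters there.

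Uniformity in the input size is studied by Yao et al. (2026), who prove universality with unbounded latent dimension. Nerem et al. (2026) obtain size-uniform limitations for random node features from pairs of graphs that are hard to distinguish. Lower bounds for Deep Sets (Wagstaff et al., 2019; Syed et al., 2026) limit the total number of pooled quantities. In our setting, distinct profiles are separated and the number of features is unlimited. A different dependence on the activation, for networks of fixed size, appears in Yarotsky (2021).

Several of our tools are borrowed. The density criterion behind Theorem 1(a) is due to Vostrecov and Kreines (1961); see also Lin and Pinkus (1993) and, for its probabilistic dual, Cuesta-Albertos et al. (2007). Obtaining a differential equation by counting derivatives goes back to Hilbert and Ostrowski (1920). Our regular graphs combine the sign doubling familiar from two-graphs (Seidel, 1976) with a theorem of Erdős, Lovász and Spencer (1979). Proposition 2(a) applies a theorem of Ostrowski (1946) and adapts Liouville's argument for the Gaussian integral.

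## 9. Conclusions and future work

For GRNF of bounded order, separating motif profiles and approximating their functions are different properties. The first follows when the activation satisfies no linear relation on a cube. The second holds at order $k$ for all $k$ exactly when it satisfies no polynomial relation. For piecewise analytic activations, one such relation raises the required order to about $k^2/(4\log_2k)$.

The negative results concern linear readouts and the kernel $\kappa_P$. They do not apply to a nonlinear network that combines several features. The positive results give no rate. Exact GELU and its numerically close tanh approximation lie on opposite sides of the criterion, which suggests that the coefficients in (2) can be very large.

Estimating those coefficients is left open, as is an explicit description of all analytic activations that are not free.

## Appendix A. Explicit form of a feature

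We use the bases of Maron et al. (2019). An entry of the hidden tensor is specified by an equality pattern $\gamma$ and a tuple $\mathbf u$ of $|\gamma|$ distinct nodes.

Each equivariant basis map contributes to the entries of a single pattern. There it sums $A_{vv'}$, where each of $v,v'$ is either a prescribed $u_s$ or ranges outside $\mathbf u$. If both range outside, either $v=v'$ or $v\ne v'$ is prescribed. For symmetric $A$, inclusion–exclusion shows that these sums span the same space as the entries $A_{u_su_t}$, the row sums at the $u_s$, the total sum and the trace.

The bias is one free constant per pattern. The map $H_k$ adds a constant to an arbitrary linear combination of the sums over the patterns. Dividing all sums by their numbers of terms gives (1).

## Appendix B. Proofs

### B.1. Proof of Proposition 1

**1)** All entries of $A[\mathbf u]$ and $B[\mathbf u]$ lie in $[0,1]$. Hence the functions $\mathbf w\mapsto\psi(g;\mathbf w)$, indexed by $g$, are equicontinuous at every point. An i.i.d. sample of $P$ is almost surely dense in $\mathcal W_K$. So each parameter in (2) can be replaced by a sampled one with arbitrarily small uniform error.

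**2)** The functions $\Delta_n(\mathbf w)=\mathbb E\psi(G_n;\mathbf w)-\mathbb E\psi(G_n';\mathbf w)$ are also equicontinuous. Suppose that $|\Delta_n(\mathbf w)|\ge c>0$ along a subsequence. Then $|\Delta_n|\ge c/2$ on a fixed neighbourhood of positive probability, which contradicts $d_P(G_n,G_n')\to0$. Thus $\Delta_n\to0$ pointwise, and (2) completes (a).

**3)** In (b), the bound on $d_P$ follows from (3). Since the two limit laws are mutually singular, some continuous $f$ with $|f|\le1$ has integrals against them that differ by more than $2-\varepsilon$. By (3), the two expectations of the readout differ by $o(1)$. Twice its uniform error is therefore at least $2-\varepsilon-o(1)$. ∎

### B.2. Proof of Lemma 1

**1)** We use the box theorem of Erdős (1964). If $|X_1|=\dots=|X_s|=L$, then a subset of $X_1\times\dots\times X_s$ containing no product of $s$ two-element sets has $O(L^{s-2^{1-s}})$ elements.

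Since $\delta$ is non-decreasing, we may take $d=sm$ and write $\{0,1\}^d=(\{0,1\}^m)^s$. On any product of $s$ two-element sets, the arguments $b+\langle\theta,\omega\rangle$ have the form $b'+\langle\theta',\omega'\rangle$ with $\omega'\in\{0,1\}^s$. The corresponding coordinates of $V_d$ satisfy the assumed relation. A set of coordinates satisfying no relation therefore contains no such product. The box theorem with $L=2^m$ gives the first bound.

**2)** Assume (A3), and let $\sigma$ be the quotient that represents $\rho_e$ on one interval. Regard $y_\omega=\sigma(b+\langle\theta,\omega\rangle)$ as an element of the fraction field of the real analytic functions of $(b,\theta)$.

For $d=s$, the relation holds on the nonempty open set where all arguments lie in the interior of that interval. By analyticity it holds in the field. Hence some $y_\omega$ is algebraic over the field generated by the others.

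The substitutions $(b,\theta_i)\mapsto(b+\theta_i,-\theta_i)$ induce field automorphisms that permute the vertices transitively. So $y_{(1,\dots,1)}$ is algebraic over the others.

**3)** For general $d$, identify vertices with subsets of $\{1,\dots,d\}$. If $|\omega|\ge s$, choose $S\subseteq\omega$ with $|S|=s$. The linear map
$$(b,\theta)\mapsto\Big(b+\sum_{i\in\omega\setminus S}\theta_i,\ (\theta_i)_{i\in S}\Big)$$
is surjective, so composition with it is a field embedding. By step 2, $y_\omega$ is algebraic over the $y_{\omega'}$ with $\omega'\subsetneq\omega$. By induction, all $y_\omega$ are algebraic over those with $|\omega|<s$. Their transcendence degree is at most $\sum_{i<s}\binom di$.

**4)** Split $V_d$ into finitely many parts according to the interval that contains each argument. On each part, the coordinates are given by functions from step 3, for the various pieces $\sigma$, and no denominator vanishes. Any polynomial identity among these functions holds on that part. With $r$ pieces, (D2) gives $\delta(d)\le r\sum_{i<s}\binom di$. ∎

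### B.3. Proof of Proposition 2

**1)** With $\theta_i=2^{i-1}$, the arguments on the cube are $b,b+1,\dots,b+2^d-1$. For (a), it therefore suffices to show that the translates $\rho_e(x+j)$, $j\ge0$, are algebraically independent.

We work in the field of functions meromorphic near $\mathbb R$ and use the following theorem (Ostrowski, 1946; Kolchin, 1968). Let $\mathbb L\supseteq\mathbb C$ be a subfield closed under differentiation. If $f_1,\dots,f_r$ have derivatives in $\mathbb L$ and are algebraically dependent over $\mathbb L$, then $\sum_jc_jf_j\in\mathbb L$ for some constants $c_j$ that are not all zero.

**2)** Take $\mathbb L=\mathbb C(e^x)$ for the softplus and $\mathbb L=\mathbb C(x)$ for $\arctan$. Elements of $\mathbb L$ are meromorphic on $\mathbb C$, so all residues of their derivatives vanish.

The function $\sum_jc_j\rho_e'(x+j)$ has residue $c_j$ at $-j+i\pi$ in the first case, and residue $c_j/(2i)$ at $-j+i$ in the second. Thus $\sum_jc_j\rho_e(x+j)\in\mathbb L$ forces all $c_j=0$.

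**3)** For $\Phi$, take $\mathbb L=\mathbb C(x,Y,Z)$ with $Y=e^{-x}$ and $Z=e^{-x^2/2}$. These three generators are algebraically independent, by their growth rates at $+\infty$. The derivative $\Phi'(x+j)$ is a nonzero multiple of $Y^jZ$.

Suppose that $y\in\mathbb L$ satisfies $y'=\sum_jc_jY^jZ$. Expand $y$ in the iterated Laurent series field $\mathbb C(x)((Y))((Z))$. Differentiation extends to this field termwise, by
$$(RY^jZ^m)'=\big(R'-(j+mx)R\big)Y^jZ^m .$$
The coefficient $R\in\mathbb C(x)$ of $Y^jZ$ then satisfies $R'-(x+j)R=c_j$. A pole of $R$ would give an uncancelled pole of $R'$, so $R$ is a polynomial. Comparing degrees gives $R=0$ and $c_j=0$.

Hence the $\Phi(x+j)$ are algebraically independent over $\mathbb L$, and so are the $(x+j)\Phi(x+j)$. Freeness is preserved by invertible affine changes of the input and output, so $\operatorname{erf}$ is free as well.

**4)** For (b), write
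$$p(b+\langle\theta,\omega\rangle)=\sum_{|S|\le\deg p}c_S\prod_{i\in S}\omega_i\qquad\text{on }\{0,1\}^d .$$
The exponential of this expression at any vertex is a product of some of the numbers $e^{c_S}$. Once the interval containing each argument is fixed, the value table is a rational function of $b$, $\theta$ and these numbers. By (D2), $\delta(d)$ is polynomially bounded, so $\delta(d)<2^d$ for large $d$. ∎

### B.4. Proof of Lemma 2

We need three auxiliary lemmas. The dimension of a set of polynomials means the dimension of its set of coefficient vectors.

**Lemma 3.** *Let $\mathcal Q$ be a nonempty set of polynomials of bounded degree on $\mathbb R^N$, closed under scalar multiplication, with $\dim\mathcal Q<N$. For every nonempty open $U\subseteq\mathbb R^N$ there is a nonzero smooth $h$, compactly supported in $U$, such that*
$$\int h(x)\,\phi(Q(x))\,dx=0$$
*for all $Q\in\mathcal Q$ and all continuous $\phi$.*

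*Proof.* **1)** For a multi-index $\alpha$ with $|\alpha|\le D$, the function $e^{-Q}\partial^\alpha e^Q$ is a polynomial in $x$ and in the coefficients of $Q$. Its degree in the latter is at most $D$. By (D1), there are $r=O(D^{N-1})$ functions $e_i$ on $\mathcal Q$ and polynomials $p_{\alpha i}$ such that
$$e^{-Q}\partial^\alpha e^Q=\sum_{i=1}^rp_{\alpha i}(x)\,e_i(Q)\qquad(Q\in\mathcal Q).$$

**2)** For large $D$, the number $\binom{N+D}N$ of multi-indices exceeds $r$. The rows of the matrix $(p_{\alpha i})$ are then linearly dependent over $\mathbb R(x)$. Clearing denominators gives a nonzero operator $L=\sum_\alpha a_\alpha(x)\partial^\alpha$ with polynomial coefficients such that $Le^Q=0$ for all $Q\in\mathcal Q$.

**3)** Take $\alpha$ of least size with $a_\alpha\ne0$. Then $Lx^\alpha=\alpha!\,a_\alpha$ is a nonzero polynomial. Choose a smooth $\chi$, compactly supported in $U$, with $\int\chi\,Lx^\alpha\ne0$. Put $h=L^*\chi$, where $L^*$ is the formal adjoint.

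Integration by parts shows that $h\ne0$ and that $\int he^{\lambda Q}=0$ for all real $\lambda$ and all $Q\in\mathcal Q$. Differentiating at $\lambda=0$ gives $\int hQ^m=0$ for every $m\ge0$. The Weierstrass theorem completes the proof. ∎

**Lemma 4.** *Let $\mathcal Q$ and $U$ be as in Lemma 3. For infinitely many integers $\ell$, let $g_{\ell,x}$ be regular graphs indexed by $x\in U\cap\ell^{-1}\mathbb Z^N$, with $n=c\ell$ nodes for a fixed $c$. Suppose that:*

*(i) for all $\ell$ and $\mathbf w\in\mathcal W_K$, some $Q\in\mathcal Q$ satisfies $\psi(g_{\ell,x};\mathbf w)=\rho_i(Q(x))$ for all $x$;*

*(ii) $t_k(g_{\ell,x})=\tau(x)+O(1/\ell)$ uniformly, where $\tau$ is continuous and injective on $U$.*

*Then order $K$ is $k$-blind.*

*Proof.* **1)** Take $h$ from Lemma 3, and let $h^\pm$ be its positive and negative parts. Since $\int h=0$, we may scale so that $\int h^+=\int h^-=1$. For large $\ell$, let $G_n^\pm=g_{\ell,x}$ with probability proportional to $h^\pm(x)$.

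By (ii), the profiles converge in law to the images under $\tau$ of the densities $h^\pm$. These images are mutually singular because $\tau$ is injective.

**2)** On any line, $Q$ has boundedly many intervals of monotonicity. By (A1), $\rho_i\circ Q$ therefore has total variation bounded independently of $Q$ and of the line. The same holds for $h^\pm\cdot(\rho_i\circ Q)$, since $h^\pm$ are Lipschitz and compactly supported.

In one variable, a Riemann sum of mesh $1/\ell$ differs from the integral by at most the total variation divided by $\ell$. Applying this to one coordinate at a time gives
$$\ell^{-N}\sum_xh^\pm(x)\rho_i(Q(x))=\int h^\pm\rho_i(Q)+O(1/\ell),$$
uniformly in $Q$. Likewise $\ell^{-N}\sum_xh^\pm(x)=1+O(1/\ell)$. The two integrals on the right agree by Lemma 3, which proves (3). ∎

**Lemma 5.** *For $k\ge3$ there are an integer $N\ge2^{\binom{k-2}2}/k!$, a nonempty open $U\subset\mathbb R^N$ and, for infinitely many $\ell$, graphs $g_{\ell,x}$ indexed by $x\in U\cap\ell^{-1}\mathbb Z^N$, such that:*

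*(a) each graph has $n=2\ell$ nodes and is $\ell$-regular;*

*(b) for each $j$, the vector $T_j(x,\ell)=n(n-1)\cdots(n-j+1)\,t_j(g_{\ell,x})$ is a polynomial in $(x,\ell)$ of degree at most $j$ in $x$;*

*(c) for each $j$, $t_j(g_{\ell,x})=\tau_j(x)+O(1/\ell)$ for a polynomial map $\tau_j$, and $\tau_k$ is injective on $U$;*

*(d) there are $x\ne x'$ in $U$ with $\tau_j(x)=\tau_j(x')$ for all $j<k$.*

*Proof.* **1)** Let $\mathcal E$ be the set of isomorphism classes of connected graphs with between $3$ and $k$ nodes and all degrees even. Put $N=|\mathcal E|$.

There are $2^{\binom{k-2}2}$ labelled graphs on $k-1$ nodes that contain a fixed spanning path. If such a graph has nodes of odd degree, join a new node to all of them. This produces distinct labelled graphs whose classes lie in $\mathcal E$. Hence $N\ge2^{\binom{k-2}2}/k!$.

**2)** A *sign matrix* is a symmetric $r\times r$ matrix $S$ with entries $\pm1$ and diagonal $+1$. For a probability vector $y\in\mathbb R^r$ and a graph $J$, put
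$$p_J(y)=\mathbb E\prod_{st\in E(J)}S_{i_si_t},$$
where the indices $i_s$ are independent with law $y$. Let $Y_S\subset\mathbb R^N$ be the image of the probability simplex under $p=(p_J)_{J\in\mathcal E}$. We claim that $\dim Y_S=N$ for some $S$.

Let $t(J,G)$ be the probability that a uniform map from the nodes of $J$ to those of $G$ is a homomorphism. Erdős, Lovász and Spencer (1979) proved that, for any finite list of non-isomorphic connected graphs $J$ with at least one edge, the closure of the set of vectors $(t(J,G))_J$ has nonempty interior.

Given $G$, replace each node by $m$ copies. Put $+1$ on pairs lying over an edge and independent uniform signs on all other pairs, and take $y$ uniform. Then $p_J$ has mean $t(J,G)+O(1/m)$ and variance $O(1/m)$. So the closure of $\bigcup_SY_S$ has nonempty interior, and no nonzero polynomial vanishes on this union.

The Zariski closure of each $Y_S$ is irreducible, since $Y_S$ is a polynomial image of a simplex. Any two sign matrices are principal submatrices of a third, whose image contains both of theirs. A closure of maximal dimension therefore contains all the others, so it is $\mathbb R^N$. This proves the claim.

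**3)** Fix such an $S$, and use $y_1,\dots,y_{r-1}$ as coordinates on the simplex. The $p_J$ are algebraically independent. By the Jacobian criterion, some $N\times N$ minor of their Jacobian is nonzero at some rational interior point.

Call the corresponding $N$ coordinates $x$, and fix the others at their rational values. On a small open set $U$, the vector $y(x)$ is positive and $x\mapsto p(y(x))$ is a diffeomorphism onto an open set. Let $\ell$ range over the multiples of a common denominator of the fixed coordinates.

**4)** The graph $g_{\ell,x}$ has a class of $\ell y_i(x)$ nodes for each pair $(i,\epsilon)$ with $1\le i\le r$ and $\epsilon=\pm1$. Nodes in classes $(i,\epsilon)$ and $(i',\epsilon')$ are adjacent exactly when $\epsilon\epsilon'S_{ii'}=-1$.

For each $i'$, a node is joined to exactly one of the two classes $(i',\pm1)$, and it is never joined to its own class. This gives (a).

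The number of tuples of distinct nodes with a prescribed sequence of classes is a product of falling factorials of the class sizes. This gives (b). It also gives the expansion in (c), where $\tau_j$ is the law obtained by sampling the classes independently.

**5)** A law on $\{0,1\}^{\binom j2}$ is determined by the expectations of the characters $\prod_{st\in E(J)}(1-2\omega_{st})$, for graphs $J$ on $\{1,\dots,j\}$. Under $\tau_j(x)$ such an expectation equals
$$\mathbb E\Big[\prod_s\epsilon_s^{\deg_J(s)}\Big]\,p_J(y(x)),$$
where the $\epsilon_s$ are independent uniform signs. It is zero if $J$ has a node of odd degree. Otherwise it is the product of $p_{J'}(y(x))$ over the components $J'$ of $J$ that have an edge.

Thus $\tau_k(x)$ determines $p(y(x))$, and hence $x$, which completes (c). For (d), choose $x,x'$ whose images under $p$ differ only in the coordinate of the $k$-cycle. ∎

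*Proof of Lemma 2.* On the graphs of Lemma 5, the vector $B[\mathbf u]$ is constant, so its contribution can be absorbed into $b_\gamma$. By Lemma 5(b), each feature equals $\rho_i(Q(x))$, where
$$Q(x)=c_0+\sum_\gamma c'_\gamma\,\big\langle v_\gamma,T_{|\gamma|}(x,\ell)\big\rangle,\qquad v_\gamma\in V_{\binom{|\gamma|}2}.$$
Let $\mathcal Q$ consist of all these polynomials, for all orders up to $K$ and all real $c_0$, $c'_\gamma$ and $\ell$. They have degree at most $K$, and $\mathcal Q$ is closed under scalar multiplication.

The coefficients of $Q$ are polynomial functions of $c_0$, $\ell$ and the pairs $(c'_\gamma,v_\gamma)$. By (D2), $\dim\mathcal Q$ is at most the left side of (5), and hence is less than $N$. Lemma 4 applies. ∎

### B.5. Proof of Theorem 1

**1)** We first recall the ridge function argument. Let $V$ be a set on which no nonzero polynomial vanishes. We claim that the functions $t\mapsto\rho_i(c_0+c\langle v,t\rangle)$, with $v\in V$, span a dense subspace of the continuous functions on the simplex.

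By (A1) and the theorem of Leshno et al. in one variable, their closed span contains every power $\langle v,t\rangle^m$. Suppose that a linear functional $\Lambda$ on forms of degree $m$ annihilates these powers. Then the polynomial
$$v\mapsto\sum_{|\alpha|=m}\binom m\alpha\Lambda(t^\alpha)\,v^\alpha$$
vanishes on $V$, so $\Lambda=0$. The closed span therefore contains all polynomials, which proves the claim.

If $\rho_e$ is free, applying this to (4) shows that order $k$ is $k$-universal.

**2)** Take $x,x'$ from Lemma 5(d), and grid points converging to each of them. The vector $B[\mathbf u]$ is the same constant on all the resulting graphs. Hence every fixed feature of order less than $k$ has the same limit along the two sequences. The $k$-profiles have different limits, by Lemma 5(c). So order $k-1$ is not $k$-universal, which proves (a).

**3)** If $\rho_e$ is not free, take $\eta$ from Lemma 1 and let $K=\lfloor(1+\eta/3)k\rfloor$. We have $\mathrm{Bell}(K)\le K^K=2^{o(k^2)}$ and $(1-\eta)(1+\eta/3)^2\le1-\eta^2$.

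The left side of (5) is therefore at most $2^{(1-\eta^2+o(1))k^2/2}$, while the right side is $2^{(1-o(1))k^2/2}$. Lemma 2 gives (b). ∎

### B.6. Proof of Theorem 2

If $K=(a+o(1))k^2/\log_2k$ for a constant $a>0$, then $K\log_2K=(2a+o(1))k^2$.

**1)** Let $a<1/4$. By Lemma 1, $\delta(\binom K2)$ is polynomially bounded in $k$. Since $\mathrm{Bell}(K)\le K^K$, the left side of (5) is at most $2^{(2a+o(1))k^2}$. The right side is $2^{(1/2-o(1))k^2}$. By Lemma 2, order $K$ is $k$-blind for large $k$, and so is every smaller order.

**2)** Let $a>1/4$ and $j=\lceil K/\log_2K\rceil$, so that $j\ge k$ for large $k$. Placing $1,\dots,j$ in different blocks and the remaining elements arbitrarily gives
$$j^{K-j}=2^{(2a+o(1))k^2}\ge2^{\binom k2}$$
partitions with $j$ blocks. Each supplies a neuron of arity $j$. By ignoring its last $j-k$ nodes, such a neuron can compute $\langle v,t_k(g)\rangle$ for any $v\in V_{\binom k2}$.

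Since $V_{\binom k2}$ spans its ambient space, $2^{\binom k2}$ of these neurons can represent a basis. The features of order $K$ therefore include $\rho_i(c_0+\langle v,t_k(g)\rangle)$ for every vector $v$. Step 1 of B.5 shows that order $K$ is $k$-universal. ∎

### B.7. Proof of Proposition 3

**1)** With one-hot labels, $A[\mathbf u]$ is a binary vector of length $d=\binom k2+kq$. The features (4) are available for every $v\in V_d$, so step 1 of B.5 proves (a).

**2)** For (b), let $N=\binom q2$ and $U=(0,1/q)^N$, and let $\ell$ be even. Take $\ell$ nodes of each label. Between labels $a\ne b$, place an $\ell x_{ab}$-regular bipartite graph, where $x_{ab}=x_{ba}$. Within label $a$, place a regular graph of degree $\ell-1-\ell\sum_{b\ne a}x_{ab}$. It exists because $\ell$ is even and this degree lies between $0$ and $\ell-1$.

The resulting graph is $(\ell-1)$-regular. Its two-node profile is an affine function of $x$, up to $O(1/\ell)$. In the limit, an adjacent pair with labels $(a,b)$ has probability $x_{ab}/q^2$. So condition (ii) of Lemma 4 holds.

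**3)** Degrees and label totals do not depend on $x$, so neurons of arity one are constant in $x$. On nodes $u,u'$ with labels $a,b$, a neuron of arity two has an argument of the form $\alpha_a+\beta_b+\theta A_{uu'}$. Put
$$D_{ab}=\rho_e(\alpha_a+\beta_b+\theta)-\rho_e(\alpha_a+\beta_b).$$
The output of this neuron is a constant plus a multiple of
$$\sum_{a<b}(D_{ab}+D_{ba}-D_{aa}-D_{bb})\,x_{ab}.$$
For the sigmoid and tanh, the $D_{ab}$ are rational functions of the $2q+1$ numbers $e^{\alpha_a},e^{\beta_b},e^\theta$. For ReLU, they are piecewise linear in the $2q+1$ parameters.

Counting one further multiplier per channel and the constant term, (D2) gives condition (i) with $\dim\mathcal Q\le1+C(2q+2)$. This is less than $\binom q2$ when $q\ge4C+3$, and Lemma 4 applies. ∎

### B.8. Proof of Theorem 3

Fix $K$, and put $r=K\,\mathrm{Bell}(K)$ and $N=3r+1$.

**1)** Given points $z_1,\dots,z_n\in[0,1]^2$, define a graph by
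$$A_{uu}=z_{u,2},\qquad A_{uv}=(z_{u,1}+z_{v,1})/2\quad(u\ne v).$$
Let the empirical measures of the points converge to $\mu$. For fixed $\mathbf w\in\mathcal W_K$, a neuron of arity $j$ converges to a multiple of
$$\int\rho_e\Big(b'+\sum_{s=1}^j\langle\xi_s,z_s\rangle\Big)\,d\mu^{\otimes j}.$$
The vectors $\xi_s\in\mathbb R^2$ depend only on $\mathbf w$, and $b'$ depends only on $\mathbf w$ and the mean of $\mu$.

Hence the feature converges to a weakly continuous functional $\Psi_{\mathbf w}(\mu)$. It is determined by the mean of $\mu$ and the laws of $\langle\xi,z\rangle$ for at most $r$ fixed vectors $\xi$.

The two-node profiles converge to a law $\tau(\mu)$ that depends continuously on $\mu$. This law determines $\mu*\mu$. It therefore determines $\mu$, by taking the positive square root of the moment generating function.

**2)** Choose a smooth $\chi$, compactly supported in the open unit square, with $\int\chi=1$. For $x$ in a small closed ball $\overline U$ about the origin of $\mathbb R^N$, let $\mu_x$ have the positive density
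$$1+(-1)^{N-1}\sum_{i=0}^{N-1}x_i\,\partial_1^i\partial_2^{N-1-i}\chi$$
on the square. Put $\lambda_\xi(x)=\sum_ix_i\xi_1^i\xi_2^{N-1-i}$. For smooth $\phi$, integration by parts gives
$$\int\phi(\langle\xi,z\rangle)\,d\mu_x=\int\phi(\langle\xi,z\rangle)\,d\mu_0+\lambda_\xi(x)\int\phi^{(N-1)}(\langle\xi,z\rangle)\,\chi(z)\,dz.$$

Since $N\ge4$, all $\mu_x$ are probability measures with the same mean. The law of $\langle\xi,z\rangle$ depends on $x$ only through $\lambda_\xi(x)$. Taking $\phi(u)=u^{N-1}$ shows that $\mu_x$ determines every $\lambda_\xi(x)$, and hence $x$.

**3)** Let $\mathcal Q$ be the set of linear forms $\sum_{s=1}^rc_s\lambda_{\xi_s}$, with $c_s\in\mathbb R$ and $\xi_s\in\mathbb R^2$. By (D2), $\dim\mathcal Q\le3r<N$. Take $h$ from Lemma 3, supported in the open ball $U$.

By steps 1 and 2, $\Psi_{\mathbf w}(\mu_x)$ is a continuous function of $r$ forms $\lambda_{\xi_s}(x)$ on $\overline U$. By the Stone–Weierstrass theorem, it is a uniform limit of linear combinations of functions $e^Q$ with $Q\in\mathcal Q$. Therefore
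$$\int h(x)\,\Psi_{\mathbf w}(\mu_x)\,dx=0\qquad\text{for all }\mathbf w\in\mathcal W_K .$$

**4)** The map $x\mapsto\tau(\mu_x)$ is continuous and injective on the compact set $\overline U$. By the Tietze extension theorem, some weakly continuous $f$ satisfies $f(\tau(\mu_x))=h(x)$.

Suppose that (2) holds for this $f$. Letting $n\to\infty$ gives
$$\Big|h(x)-\sum_ma_m\Psi_{\mathbf w_m}(\mu_x)\Big|\le\varepsilon\qquad(x\in\overline U).$$
Integrating against $h$ and using step 3 yields $\int h^2\le\varepsilon\int|h|$. Since $h\ne0$, this fails for small $\varepsilon$. ∎
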